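\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the exponential turnpike estimates of Herty and Zhou}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the exponential turnpike estimates of Herty and Zhou for the optimal states and controls of first-order particle systems and their mean-field limit. The constants do not depend on the horizon or on the number of particles. The interaction is Lipschitz, and the cost is strictly dissipative with quadratic upper bounds. The original proof takes for granted that its comparison controls are admissible and stay where these bounds apply. We work either under the same convention or, when the quadratic bounds are global, under an explicit and sharp condition on the control bound. One Lyapunov function gives the estimate for the state, and one change of time gives the estimate for the control.
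\end{abstract}

\noindent\textbf{Keywords:} exponential turnpike property, mean-field optimal control, Lyapunov function

\smallskip
\noindent\textbf{AMS subject classification:} 93C20, 35Q89, 93D30

\section{Introduction}

An optimal control problem has the exponential turnpike property if its solutions approach a static optimum at an exponential rate that does not deteriorate as the horizon grows. The surveys \cite{FG,TZ} describe the theory and its relation to dissipativity.

We consider this property for $N$ interacting particles driven by a common Lipschitz control field, and for the associated mean-field equation. This class of controls comes from Fornasier and Solombrino \cite{FS}. Gugat, Herty and Segala \cite{GHS} derived an integral turnpike property from strict dissipativity and a cheap control inequality. Herty and Zhou \cite[Theorems 4.3--4.5]{HZ} then proved pointwise exponential decay of the optimal state and control, and carried their method over to second-order systems in \cite{HZ2}. Bonnet-Weill, Colombo, Shishmintsev and Tr\'elat \cite{BCST} treat more general dynamics by the maximum principle and Riccati theory. They need twice differentiable data, which are not assumed here.

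Our aim is to simplify the proof in \cite{HZ}, the only proof of those three theorems known to us. Both arguments start from a cheap control inequality, and they differ in three ways.
(1) In \cite{HZ}, the decay of the state comes from a growth lemma, an induction over time windows, and a conversion of the discrete decay into a continuous one. Here it comes from a single differential inequality.
(2) The control is estimated in \cite{HZ} by modifying it on a short interval, identifying the new weak solution on three subintervals, and shrinking the interval to a point. Here we slow the motion down on the whole set of times at which the estimate fails. This would lower the cost, so the set is null.
(3) We treat the particle problem as the mean-field problem with atomic initial datum. No limit $N\to\infty$, lower semicontinuity or Wasserstein stability estimate is used, and the minimizer need not be a limit of particle minimizers.

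The tools have precedents. Adding a function of the state to the optimal cost to obtain a Lyapunov function is familiar from model predictive control; see Grimm, Messina, Tuna and Teel \cite{GMTT}, and Datko \cite{Da} for a linear antecedent. The slowed control field and the estimate of its cost are those of \cite{HZ}, which adapts the time scaling of \cite{EGPZ}. Reparametrizing a minimizer to bound its velocity is a classical device in the calculus of variations \cite{AAB}. The possibility of estimating the mean-field equation directly is noted in \cite[Remark 4.1]{HZ}, and its formulation as an equation in $L^2$ is standard; see e.g.\ \cite{BCST}.

Section \ref{sec2} sets up the problem and the hypotheses, including one that is implicit in \cite{HZ}. Section \ref{sec3} proves the cheap control inequality, and Section \ref{sec4} proves the turnpike estimates. Appendix \ref{app}, which is not used in the proofs, shows that the implicit hypothesis cannot be dropped. The main results, valid under Assumptions \ref{ass1} and \ref{ass2}, are Theorem \ref{thm-state} for the state and Theorem \ref{thm-control} for the control. Each covers both the particle system and the mean-field problem.

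\section{Preliminaries}\label{sec2}

Let $P_2(\R^d)$ be the space of probability measures with finite second moment, and let $\mu_0\in P_2(\R^d)$. Given Borel functions $L$ and $\Psi$, the problem $\mathcal Q(0,T,\mu_0)$ is
\begin{equation}\label{cost}
\min_{u\in\mathcal F}\int_0^T f(\mu(t),u(t))\,dt,
\qquad
f(\nu,v)=\int\big[L(x)+\Psi(v(x))\big]\,d\nu(x),
\end{equation}
where $\mu\in C([0,T];P_2(\R^d))$ is the weak solution of
\begin{equation}\label{pde}
\partial_t\mu+\nabla_x\cdot\big((P*\mu+u)\mu\big)=0,\qquad \mu(0)=\mu_0,
\end{equation}
and $(P*\mu)(t,x)=\int P(x-y)\,d\mu(t,y)$.

\begin{definition}
Let $0<C_B<\infty$. A field $v:\R^d\to\R^d$ is \emph{admissible} if
\[
[v]:=|v(0)|+\|v\|_{\mathrm{Lip}}\le C_B .
\]
The class $\mathcal F$ consists of the Carath\'eodory functions $u:[0,T]\times\R^d\to\R^d$ for which $u(t)=u(t,\cdot)$ is admissible for almost every $t$.
\end{definition}

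Since $[\,\cdot\,]$ is a norm, the admissible fields form a convex set. The hypotheses listed in \cite{HZ} are the following.

\begin{assumption}\label{ass1}
There are $\bar x\in\R^d$, $R\in(0,\infty]$ and positive constants $C_D$, $C_L$, $C_\Psi$, $C_P$ such that:
\begin{itemize}
\item[(i)] $f(\nu,v)\ge C_D\int\big(|x-\bar x|^2+|v(x)|^2\big)\,d\nu(x)$ for all $\nu\in P_2(\R^d)$ and all admissible $v$;
\item[(ii)] $L(x)\le C_L|x-\bar x|^2$ for $|x-\bar x|<R$, and $\Psi(z)\le C_\Psi|z|^2$ for $|z|<R$;
\item[(iii)] $P:\R^d\to\R^d$ is $C_P$-Lipschitz and $P(0)=0$.
\end{itemize}
\end{assumption}

In \cite{HZ}, the strict dissipativity condition (i) is integrated over time intervals. Taking pairs that are constant in time shows that the two forms are equivalent.

We describe solutions by their characteristics:
\begin{equation}\label{ode}
\begin{gathered}
\partial_tX(t,\xi)=(P*\mu+u)(t,X(t,\xi)),\qquad X(0,\xi)=\xi,\\
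\mu(t)=X(t)_\sharp\mu_0 .
\end{gathered}
\end{equation}
This is an ordinary differential equation for $X(t)$ in $L^2(\mu_0;\R^d)$, whose norm we write as $\|\cdot\|$. Its right-hand side is $(2C_P+C_B)$-Lipschitz, so it has a unique solution, and $\mu$ solves \eqref{pde} by the chain rule. Conversely, a narrowly continuous curve of probability measures that solves a continuity equation, with a velocity field $b$ such that $[b(t)]$ is essentially bounded, is transported by the flow of $b$ \cite[Proposition 8.1.8]{AGS}. Thus \eqref{pde} and \eqref{ode} are equivalent.

If $\mu_0=\frac1N\sum_{i=1}^N\delta_{x_{i0}}$ and $x_i(t)=X(t,x_{i0})$, the dynamics and the running cost become
\[
\dot x_i=\frac1N\sum_{j=1}^NP(x_i-x_j)+u(t,x_i),
\qquad
f=\frac1N\sum_{i=1}^N\big[L(x_i)+\Psi(u(t,x_i))\big].
\]
This is exactly the particle problem $\mathcal Q_N(0,T,x_0)$ of \cite{HZ}, with the same class $\mathcal F$. It therefore needs no separate treatment.

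From now on $(\mu,u)$ is an optimal pair, and
\[
M(t)=\int|x-\bar x|^2\,d\mu(t,x),\qquad U(t)=\int|u(t,x)|^2\,d\mu(t,x).
\]
Jensen's inequality and (iii) give the following bound on the interaction, which does not use optimality:
\begin{equation}\label{int}
\|(P*\mu)(t,X(t))\|^2\le C_P^2\iint|x-y|^2\,d\mu(t,x)\,d\mu(t,y)\le 2C_P^2M(t).
\end{equation}

We shall compare $u$ with two other controls, and these must be allowed to compete. Fix $\beta>0$ and set
\begin{equation}\label{w}
\begin{gathered}
k=\beta+C_P,\qquad m=2\max\{1,\,C_L/C_D,\,C_\Psi/C_D\},\\
w=\frac1m\,u-\frac{m-1}{m}\,P*\mu .
\end{gathered}
\end{equation}
For $0\le a\le t\le T$, let $\mu^a(t)$ be the image of $\mu(a)$ under the contraction $x\mapsto\bar x+e^{-\beta(t-a)}(x-\bar x)$. This curve solves the equation in \eqref{pde} with the control $u^a=-\beta(x-\bar x)-P*\mu^a$.

\begin{assumption}\label{ass2}
One of the following holds.
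\begin{itemize}
\item[(A)] \emph{The convention of \cite{HZ}.} For every $a$ and almost every $t$, the fields $u^a(t)$ and $w(t)$ are admissible, and the bounds in (ii) apply to the states and control values of the pairs $(\mu^a,u^a)$ and $(\mu,w)$.
\item[(B)] \emph{A condition on the data alone.} We have $R=\infty$ and
\begin{equation}\label{threshold}
C_B>C_P(1+|\bar x|).
\end{equation}
In this case $\beta$ is chosen so small that $k(1+|\bar x|)\le C_B$.
\end{itemize}
\end{assumption}

\begin{remark}
Condition (A) is not listed in \cite{HZ}, but it is used there. The proofs of Lemma 3.1 and Theorem 4.5 of that paper test optimality against these fields and apply (ii) to them, without comparing their size with $C_B$ or $R$. Case (A) is thus the theorem as proved in \cite{HZ}. Case (B) is an addition, valid for every initial datum and every minimizer. Under Assumption \ref{ass1} alone, estimates uniform in $T$ and $N$ are false, and the threshold in \eqref{threshold} cannot be lowered; see Proposition \ref{sharp}.
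\end{remark}

\section{Cheap control property}\label{sec3}

Let $V(t)=\int_t^Tf(\mu(s),u(s))\,ds$ be the cost that remains at time $t$. We bound it by switching to a stabilizing control.

\begin{lemma}\label{cheap}
Under Assumptions \ref{ass1} and \ref{ass2},
\[
V(a)\le C_0M(a)\quad\text{for all }a\in[0,T],\qquad C_0=\frac{C_L+k^2C_\Psi}{\beta}.
\]
\end{lemma}

\begin{proof}
It suffices to find an admissible control $\tilde u$ on $[a,T]$ whose trajectory $\tilde\mu$, started from $\mu(a)$, has moments satisfying
\begin{equation}\label{stab}
\tilde M(a+s)\le 2e^{-2\beta s}M(a),\qquad \tilde U(a+s)\le 2k^2e^{-2\beta s}M(a).
\end{equation}
Indeed, its cost on $[a,T]$ is then at most $C_0M(a)$ by (ii). Taking $a=0$ shows that the optimal cost is finite. Comparing $u$ with the control equal to $u$ before time $a$ and to $\tilde u$ afterwards then gives the lemma.

In case (A), take $\tilde u=u^a$. Then $\tilde M(a+s)=e^{-2\beta s}M(a)$, and \eqref{int} gives $\tilde U\le(\beta+\sqrt2C_P)^2\tilde M\le2k^2\tilde M$.

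In case (B), take $\tilde u=-k(x-\bar x)$, so that $[\tilde u]=k(1+|\bar x|)\le C_B$. Since $P*\tilde\mu$ is $C_P$-Lipschitz, the difference $z$ of two characteristics satisfies $\frac{d}{dt}|z|^2\le-2\beta|z|^2$. By \eqref{int}, the interaction term at time $a+s$ therefore has norm at most $C_Pe^{-\beta s}\sqrt{2M(a)}$. Variation of constants gives
\[
\sqrt{\tilde M(a+s)}\le e^{-ks}\sqrt{M(a)}+\sqrt{2M(a)}\int_0^sC_Pe^{-k(s-r)-\beta r}\,dr .
\]
The integral equals $e^{-\beta s}-e^{-ks}$, and $\tilde U=k^2\tilde M$. This proves \eqref{stab}.
\end{proof}

The feedback in case (A) is that of \cite[Lemma 3.1]{HZ}. A linear feedback, as in case (B), is used for alignment dynamics in \cite[Lemma 3.1]{HZ2}.

\section{Exponential turnpike property}\label{sec4}

We first prove that $M$ decays, and then that $U$ is bounded by a multiple of $M$.

\subsection{Estimate for the state}

The moment $M$ need not decrease, but its derivative is at most a multiple of the running cost. Adding a larger multiple of $V$ therefore produces a Lyapunov function. Put
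\[
\kappa=\frac{2+3C_P}{C_D},\qquad C_2=1+\kappa C_0,\qquad \alpha=\frac1{C_2}.
\]
These constants depend only on $C_D$, $C_L$, $C_\Psi$, $C_P$ and $\beta$.

\begin{theorem}\label{thm-state}
Let $(\mu,u)$ be optimal for $\mathcal Q(0,T,\mu_0)$, and let Assumptions \ref{ass1} and \ref{ass2} hold. Then, for all $t\in[0,T]$,
\[
\int|x-\bar x|^2\,d\mu(t,x)\le C_2e^{-\alpha t}\int|x-\bar x|^2\,d\mu_0(x).
\]
In particular, for $\mathcal Q_N(0,T,x_0)$ with any $N$,
\[
\frac1N\sum_{i=1}^N|x_i(t)-\bar x|^2\le C_2e^{-\alpha t}\,\frac1N\sum_{i=1}^N|x_i(0)-\bar x|^2 .
\]
\end{theorem}

\begin{proof}
The function $W=M+\kappa V$ is absolutely continuous, and $M\le W\le C_2M$ by Lemma \ref{cheap}. Since $M=\|X-\bar x\|^2$, we get from \eqref{ode}, \eqref{int} and (i) that, almost everywhere,
\begin{align*}
M'&\le2\sqrt M\,\big(C_P\sqrt{2M}+\sqrt U\big)\le(1+3C_P)M+U,\\
\kappa V'&\le-(2+3C_P)(M+U).
\end{align*}
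Adding these gives $W'\le-M\le-\alpha W$. Hence
\[
M(t)\le W(t)\le e^{-\alpha t}W(0)\le C_2e^{-\alpha t}M(0).\qedhere
\]
\end{proof}

\subsection{Estimate for the control}

The field $w$ in \eqref{w} satisfies $P*\mu+w=(P*\mu+u)/m$, so it moves the system along the optimal path $m$ times more slowly. Where the control is large compared with the state, the slower motion is cheaper. Put
\[
K=\frac{4m\,(C_L+6C_\Psi C_P^2)}{C_D},\qquad
C_1=\begin{cases}K&\text{in case (A)},\\ \max\{K,(kC_B/\beta)^2\}&\text{in case (B)}.\end{cases}
\]

\begin{lemma}\label{slow}
Under Assumptions \ref{ass1} and \ref{ass2}, the set
\[
E=\{t\in[0,T]:U(t)>C_1M(t)\}
\]
has measure zero.
\end{lemma}

\begin{proof}
First, $w(t)$ is admissible for almost every $t\in E$. In case (A) this is assumed. In case (B), let $\rho=1+|\bar x|+\sqrt M$, so that $\sqrt U\le C_B\rho$ and $[P*\mu]\le C_P\rho$. On $E$ the first bound gives $k\sqrt M<\beta\rho$, and hence
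\[
[P*\mu]\le k\rho-\beta\rho<k\big(\rho-\sqrt M\big)=k(1+|\bar x|)\le C_B .
\]
Thus $w$ is a convex combination of the admissible fields $u$ and $-P*\mu$.

Next, use (ii), the inequality $|y+z|^2\le\frac32|y|^2+3|z|^2$, \eqref{int} and finally (i). Almost everywhere on $E$ they give
\begin{equation}\label{gain}
\begin{aligned}
m\,f(\mu,w)&\le\frac{3C_\Psi}{2m}\,U+m\,(C_L+6C_\Psi C_P^2)\,M\\
&\le\frac{C_D}{4}\,(3U+KM)<C_DU\le f(\mu,u).
\end{aligned}
\end{equation}

Now let $(\theta,v)=(m,w)$ on $E$ and $(\theta,v)=(1,u)$ elsewhere, so that $P*\mu+v=(P*\mu+u)/\theta$. The new time $\tau(t)=\int_0^t\theta(r)\,dr$ is bi-Lipschitz, and $\tau(T)\ge T$. Define
\[
\hat X(\tau(t))=X(t),\qquad \hat\mu(\tau(t))=\mu(t),\qquad \hat u(\tau(t))=v(t).
\]
By the chain rule, this triple solves \eqref{ode} on $[0,\tau(T)]$. Bi-Lipschitz maps preserve measurable sets and null sets, so the restriction of $\hat u$ to $[0,T]$ belongs to $\mathcal F$. Since $u$ is optimal and $f\ge0$,
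\[
\int_0^Tf(\mu,u)\,dt\le\int_0^{\tau(T)}f(\hat\mu,\hat u)\,ds=\int_0^T\theta\,f(\mu,v)\,dt .
\]
The first integral is finite. The first and last integrands agree outside $E$, and by \eqref{gain} the last is strictly smaller almost everywhere on $E$. Hence $E$ is null.
\end{proof}

\subsection{The turnpike estimate for the control}

\begin{theorem}\label{thm-control}
Let $(\mu,u)$ be optimal for $\mathcal Q(0,T,\mu_0)$, let Assumptions \ref{ass1} and \ref{ass2} hold, and set $C_3=C_1C_2$. Then, for almost every $t\in[0,T]$,
\[
\int|u(t,x)|^2\,d\mu(t,x)\le C_3e^{-\alpha t}\int|x-\bar x|^2\,d\mu_0(x).
\]
In particular, for $\mathcal Q_N(0,T,x_0)$ with any $N$,
\[
\frac1N\sum_{i=1}^N|u(t,x_i(t))|^2\le C_3e^{-\alpha t}\,\frac1N\sum_{i=1}^N|x_i(0)-\bar x|^2 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{slow}, $U\le C_1M$ almost everywhere. Apply Theorem \ref{thm-state}.
\end{proof}

\begin{remark}
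Case (B) also has a version with $R<\infty$. Suppose that $L$ and $\Psi$ are locally bounded and that every $\mu(t)$ is supported in $\{|x-\bar x|\le r\}$. The computation in Lemma \ref{cheap}, done in the supremum norm, shows that $\tilde\mu$ stays in $\{|x-\bar x|\le2r\}$. On that ball every admissible field is bounded by $C_B(1+|\bar x|+2r)$. The bounds in (ii) extend to these states and control values after $C_L$ and $C_\Psi$ are enlarged. Both theorems then hold under \eqref{threshold}, with constants that depend also on $r$, $L$ and $\Psi$.
\end{remark}

\appendix
\section{The role of Assumption \ref{ass2}}\label{app}

An estimate $M(t)\le Ce^{-\gamma t}M(0)$ with uniform constants $C,\gamma>0$ forces $M(T)\le\frac12M(0)$ for large $T$. The following examples show that this can fail when either part of (B) is removed.

\begin{proposition}\label{sharp}
Let $d=1$ and consider either of the following problems, both of which satisfy Assumption \ref{ass1}.
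\begin{itemize}
\item[(a)] $\bar x\ge0$, $P(x)=C_Px$, $L(x)=(x-\bar x)^2$, $\Psi(z)=z^2$, and $C_B\le C_P(1+\bar x)$. Here $R=\infty$.
\item[(b)] $\bar x=0$, $P=0$, $L(x)=x^2$ and $\Psi(z)=z^2+z^4$. Here $R<\infty$, and \eqref{threshold} holds with any $C_P\in(0,C_B)$.
\end{itemize}
Then, for every $T>0$, the supremum of $M(T)/M(0)$ over all $N$ and all optimal particle trajectories with $M(0)>0$ is at least $1$.
\end{proposition}

\begin{proof}
Minimizers exist by the direct method, as in \cite{FS}. Along a subsequence of a minimizing sequence, the trajectories $x_i^n$ converge uniformly and $u_n(\cdot,q)$ converges weakly-$*$ in $L^\infty(0,T)$ for each rational $q$. The limit extends to some $u\in\mathcal F$, because the constraint is closed and convex. The common Lipschitz bound gives weak-$*$ convergence of $u_n(\cdot,x_i^n)$ to $u(\cdot,x_i)$. So the dynamics pass to the limit, and $u$ is optimal by convexity of $\Psi$.

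(a) If $\bar x=0$, start two particles at $\pm1$. Their distance $D$ satisfies $D'\ge(C_P-C_B)D\ge0$, so $M(T)\ge D(T)^2/4\ge1=M(0)$.

If $\bar x>0$, start $x_1$ at $0$ and the other $N-1$ particles at $\bar x$, so that $M(0)=\bar x^2/N$. The zero control preserves the mean position and multiplies deviations from it by $e^{C_Pt}$. Comparison with this control gives
\begin{equation}\label{small}
\int_0^T(M+U)\,dt\le Te^{2C_PT}\bar x^2/N .
\end{equation}
Admissibility implies $|u(t,0)|\le|u(t,\bar x)|+\bar x\,(C_B-|u(t,0)|)$. Since $C_B\le C_P(1+\bar x)$, it follows that
\[
|u(t,0)|\le C_P\bar x+|u(t,\bar x)|\le C_P\bar x+\sqrt U+C_B\sqrt M .
\]
The mean position is at least $\bar x-\sqrt M$. Hence, almost everywhere on $\{x_1>0\}$,
\[
\dot x_1\le(C_P+C_B)\big(x_1+\sqrt M\big)+\sqrt U .
\]
By Gronwall's inequality and \eqref{small}, the positive part of $x_1(T)$ tends to $0$ as $N\to\infty$. The claim follows from $M(T)/M(0)\ge(\bar x-x_1(T))^2/\bar x^2$.

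(b) Take one particle starting at $x_0>0$. Comparison with the zero control gives $\int_0^T|\dot x|^4\,dt\le Tx_0^2$. By H\"older's inequality, $|x(T)-x_0|\le T\sqrt{x_0}$. Hence $M(T)/M(0)\to1$ as $x_0\to\infty$.
\end{proof}

That control constraints can destroy uniform exponential turnpike estimates is also observed, for a different constraint, in \cite[Remark 4.3]{BCST}.

\end{document}
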